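# Adaptive Image Deblurring When the Transfer Function Has Zeros: Pointwise Minimax Rates and the Out-of-Focus Blur

Claude

*Autonomous unpublished manuscript*

***Abstract*—Katkovnik, Egiazarian and Astola bounded the pointwise error of kernel deblurring for a circular blur whose transfer function decays like a power and has no zeros. We remove this assumption. For bounded images of smoothness $s$ at a pixel, white Gaussian noise of known variance and an arbitrary known blur, we determine the minimax risk up to constants. The intersection of confidence intervals rule attains it with a logarithmic increase of the noise level. We then evaluate the risk for the out-of-focus (disc) blur on $n$ pixels. For almost every radius the minimax mean squared error is $n^{-s/(s+7/2)+o(1)}$. No radius allows a better exponent than $s/(s+3)$. This exponent is attained when the squared radius is rational and no integer frequency is a zero of the transfer function. If the image vanishes on a margin wider than the blur radius, the faster rate $n^{-s/(s+5/2)}$ is attainable for every radius. We also find the exponents for box and motion blurs in almost every affine position.**

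***Index Terms*—Adaptive scale, deblurring, lattice points, minimax risk, nonparametric regression, out-of-focus blur.**

## I. INTRODUCTION

Let $y$ be an image intensity on the plane, of period one in each variable. It is observed on the grid $X=\Delta\mathbb Z^2\cap[-\frac12,\frac12)^2$, which has $n=n_1^2\ge4$ pixels and step $\Delta=1/n_1$. The data are

$$z(x)=(v\circledast y)(x)+\eta(x),\qquad (v\circledast y)(x)=\sum_{p\in X}v(p)\,y(x-p),\tag{1}$$

where $v$ is a known real point spread function (PSF) and $\eta$ is white Gaussian noise of known variance $\sigma^2>0$. Write $e(t)=\exp(2\pi it)$ and

$$V(\xi)=\sum_{p\in X}v(p)e(-\langle\xi,p\rangle),\qquad Z(\xi)=\frac1n\sum_{p\in X}z(p)e(-\langle\xi,p\rangle).$$

The transform $Y$ of $y$ is normalized like $Z$. On the frequency grid $\Lambda=\mathbb Z^2\cap[-n_1/2,n_1/2)^2$ we have $EZ=VY$.

Katkovnik, Egiazarian and Astola [1] deblur such data by combining polynomial-reproducing kernels with regularized and Wiener inversion. Their main result, Proposition 1 of [1], concerns images with bounded derivatives of order $s=m+1$. It assumes that $V$ has no zeros and that $|V(\lambda)|$ has the exact order $\|\lambda\|^{-\alpha}$. It also imposes decay conditions on the image spectrum. At scale $h$ the bias is then $O(h^s)$ and the variance is $O(\sigma^2\Delta^2h^{-2\alpha-2})$. The ideal scale gives the mean squared error (MSE)

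$$O\big(n^{-s/(s+\alpha+1)}\big).\tag{2}$$

The assumption on $V$ excludes defocus, linear motion and the box blur, whose transfer functions vanish on infinitely many curves.

Most of the related theory shares this restriction. Pointwise adaptation for a nonvanishing transfer function is developed in [2], [3] in one dimension and in [4], [5] in several. The multiscale analysis in [6] uses the same two-sided power bound as [1]. For an arbitrary operator, Donoho [7] reduces the minimax risk on a convex class to a modulus of continuity, which still has to be computed.

Zeros have been studied mainly in one dimension. On the line, [8] treats them by ridge regularization, and [9] shows that sufficient decay of the unknown function can restore the usual rate. On the circle, Johnstone and Raimondo [10] found that the integrated risk for the box blur depends on Diophantine properties of its width; see also [11]. These are the closest precedents for the present work. To our knowledge, the rates for the disc blur have not been determined before.

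We extend the proposition of [1] in three steps.

1. For every PSF, we find the minimax pointwise risk up to constants and attain it adaptively at a logarithmic cost (Theorem 1). This step is elementary. The upper bound is the usual spectral cutoff calculation, and the lower bound evaluates the modulus of [7].
2. We compute the resulting exponent for the disc (Theorem 2) and for a general class of blurs in almost every affine position (Theorem 3). The disc is the main case, and it requires results on lattice points near the zeros of a Bessel function.
3. For images with a dark margin, we recover (2) for $\alpha\ge1$ when the lower bound on $|V|$ holds only on a thick set of frequencies (Theorem 4).

Section II describes the estimator, Section III states the results, and Section IV gives examples. The proofs are in the Appendix.

## II. ADAPTIVE DEBLURRING

### A. Kernel Estimates

We index the estimates by the cutoff $K=1/h$. The set $\mathcal K$ of cutoffs consists of $n_1$ and the powers of two in $[1,n_1/2]$. Fix a smooth even function $0\le\chi\le1$, supported in the open unit disc and equal to one near the origin. Put $G_K(\lambda)=\chi(\lambda/K)$ for $K<n_1$, and $G_{n_1}\equiv1$. Define

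$$S(K)=\sum_{\lambda\in\Lambda,\ \|\lambda\|\le K}|V(\lambda)|^{-2}\in(0,\infty].\tag{3}$$

When $S(K)<\infty$, the estimate at a pixel $x$ is

$$\hat y_K(x)=\sum_{\lambda\in\Lambda,\ \|\lambda\|\le K}G_K(\lambda)\frac{Z(\lambda)}{V(\lambda)}\,e(\langle\lambda,x\rangle).\tag{4}$$

Its standard deviation is at most $\sigma_K=\sigma\Delta\sqrt{S(K)}$. The kernel is band-limited and reproduces polynomials of all degrees. Unlike the estimator of [1], (4) has no Wiener stage and no regularization parameter.

### B. Idea of the Analysis

A single small value of $|V|$ can dominate the sum (3), so (4) may appear wasteful. For pointwise estimation it is optimal. Consider a superposition of cosines peaking at $x$, with weights proportional to $|V(\lambda)|^{-2}$. If its peak has height $a$, its blurred version has energy exactly $a^2/S(K)$. It therefore cannot be detected reliably when $a\le\sigma_K$.

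The problem thus reduces to the growth of $S(K)$. For a blur with zeros, this growth depends on how closely integer frequencies approach the zero curves.

### C. ICI Adaptive Scale Selection

We use the intersection of confidence intervals (ICI) rule of [12], a variant of Lepski's method [13] that is also used in [1]. Let $\Gamma=\sqrt{6\ln n}$. For each cutoff with $S(K)<\infty$, form

$$D_K=[\hat y_K(x)-2\Gamma\sigma_K,\ \hat y_K(x)+2\Gamma\sigma_K].$$

Let $K^+$ be the smallest cutoff for which the intervals $D_K$, $K\ge K^+$, have a common point. The adaptive estimate $\hat y^+(x)$ is $\hat y_{K^+}(x)$ clipped to $[-1,1]$. It is zero if no cutoff is available. It uses no information on the smoothness of $y$.

## III. ASYMPTOTIC THEORY

For $s>0$ and $L\ge1$, let $\mathcal C^s(x,L)$ be the class of periodic images with $|y|\le1$ for which some polynomial $\pi$ of degree less than $s$ satisfies

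$$|y(p)-\pi(p)|\le L\|p-x\|^s\qquad(p\in\mathbb R^2).$$

After normalization of the intensity, this covers the class of [1] with $s=m+1$. For a suitable $L$, it also covers images that are $s$-smooth only near $x$.

For an estimator $\tilde y$, let $r(\tilde y)$ be the supremum of $(E|\tilde y(x)-y(x)|^2)^{1/2}$ over $\mathcal C^s(x,L)$. Put

$$\psi(\varepsilon)=\max_{K\in\mathcal K}\min\big\{1,\ LK^{-s},\ \varepsilon\sqrt{S(K)}\big\}.$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $s$ and $\chi$, such that the following hold for every PSF and all $n$, $\sigma$ and $L\ge1$.*

*(a) $c\,\psi(\sigma\Delta)\le\inf_{\tilde y}r(\tilde y)\le C\psi(\sigma\Delta)$.*

*(b) With $\psi^+=\psi(\sigma\Delta\sqrt{\ln n})$, we have $r(\hat y^+)\le C\psi^++2/n$.*

*(c) Let $0<\zeta\le1$ and $n\ge n_0(s,\zeta)$. If $\tilde y$ has root MSE at most $n^{-\zeta}\psi^+$ at the image $y\equiv0$, then $r(\tilde y)\ge c\sqrt\zeta\,\psi^+$.*

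Under the PSF assumption of [1], $S(K)\asymp K^{2\alpha+2}$, and (a) gives (2) without conditions on the image spectrum. Part (c) shows that the logarithm in (b) cannot be avoided by an estimator that is polynomially more accurate on a blank image.

From now on $s$, $L$ and $\sigma$ are fixed and $n\to\infty$. The PSF discretizes a fixed compactly supported probability measure with Fourier transform $\mathcal V$, in the sense that

$$|V(\xi)-\mathcal V(\xi)|\le C_0\Delta\qquad\text{for }\|\xi\|\le n^{1/4}.\tag{5}$$

Only integer $\xi$ are needed, except in Theorem 4.

Condition (5) holds if the measure is distributed over the grid with bilinear weights, since the interpolation error is $O(\|\xi\|^2\Delta^2)$. It also holds for the sampled and normalized indicator of a convex body. There the interior cells give the same error and the boundary cells contribute $O(\Delta)$.

Define

$$\mathcal S(K)=\sum_{\lambda\in\mathbb Z^2,\ \|\lambda\|\le K}|\mathcal V(\lambda)|^{-2}.$$

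We say that the blur has *effective degree* $\alpha_*$ if $\mathcal S(K)=K^{2\alpha_*+2+o(1)}$ as $K\to\infty$.

**Corollary 1.** *Assume (5). If the effective degree is $\alpha_*\ge1$, then the minimax MSE and the maximal MSE of $\hat y^+$ both equal $n^{-s/(s+\alpha_*+1)+o(1)}$. For the lower bound it suffices that $\mathcal S(K)\ge K^{2\alpha_*+2-o(1)}$.*

The out-of-focus blur is the uniform distribution on a disc of radius $R\in(0,\frac12)$. Its transfer function is

$$\mathcal V(\xi)=\frac{J_1(2\pi R\|\xi\|)}{\pi R\|\xi\|}.$$

The envelope of this function decays like $\|\xi\|^{-3/2}$, so a formal use of (2) would predict the MSE $n^{-s/(s+5/2)}$. The next theorem shows that the prediction fails for every radius.

**Theorem 2.** *For the out-of-focus blur:*

*(a) For every $R$, $\mathcal S(K)\ge K^{6-o(1)}$.*

*(b) If $R^2$ is rational and $\mathcal V$ has no zero in $\mathbb Z^2$, then $\alpha_*=2$. Such radii are dense in $(0,\frac12)$.*

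*(c) For Lebesgue almost every $R$, $\alpha_*=5/2$.*

*Consequently, under (5), the minimax MSE is always at least $n^{-s/(s+3)-o(1)}$. It equals $n^{-s/(s+3)+o(1)}$ in case (b) and $n^{-s/(s+7/2)+o(1)}$ in case (c).*

The proviso in (b) is needed in the following sense. If $\mathcal V$ vanishes at an integer frequency, then (5) keeps $\psi(\sigma\Delta)$ bounded away from zero, and no estimator is uniformly consistent.

Part (c) holds for all large $n$, not only along a subsequence. Its proof finds optimally small values of an indefinite ternary expression depending on the single parameter $R$. For a related one-parameter family of quadratic forms, Bourgain [14] obtained the optimal exponent under the Lindelöf hypothesis. We follow his passage to logarithms and mean squares. The special form of the present problem allows an unconditional argument, in which a short Dirichlet polynomial is factored out. That device is familiar from work on short intervals such as [15].

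With more free parameters, a general formula is available.

**Theorem 3.** *Let $\alpha>0$ and $0<\kappa\le2$. Suppose that, uniformly for $K^{-3/\kappa}\le u\le1$,*

$$\operatorname{meas}\{\|\xi\|\le K:\ |\mathcal V(\xi)|\le uK^{-\alpha}\}=u^\kappa K^{2+o(1)}.\tag{6}$$

*Then for almost every $A\in SL_2(\mathbb R)$, the blur with transfer function $\mathcal V(A\xi)$ has effective degree $\alpha_*=\alpha+2/\kappa-1$.*

The losses in Theorems 2 and 3 come from waves that fill the whole periodic image. A dark margin excludes them. Call a set $E\subset\mathbb R^2$ *thick* if, for some side length, all squares of that size meet $E$ in a measure bounded below.

**Theorem 4.** *Assume (5). Suppose that for some $\alpha\ge1$ and $c_0>0$ the set*

$$E=\{\xi:\ |\mathcal V(\xi)|\ge c_0(1+\|\xi\|)^{-\alpha}\}$$

*is thick. Let $v$ vanish outside $[-R,R]^2$. Restrict $\mathcal C^s(x,L)$ to images that vanish at the pixels outside a known square $[-a,a]^2$, where $a+R<\frac12$.*

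*Then for large $n$ and each $K\in\mathcal K$ with $K\le\frac12n^{1/(2\alpha+2)}$, there is a linear estimate, not depending on $s$ or $L$, with*

$$|\text{bias}|\le C(LK^{-s}+n^{-1}),\qquad \text{variance}\le C\sigma^2\Delta^2K^{2\alpha+2}.$$

*The ideal cutoff gives the MSE (2). The ICI rule applied to these estimates gives $O((\ln n/n)^{s/(s+\alpha+1)})$.*

These are the bias and variance orders of [1], now for transfer functions with arbitrary zeros outside a thick set. The theorem is a two-dimensional counterpart of the phenomenon found in [9].

## IV. EXAMPLES

Three standard blurs satisfy (6) with $\kappa=1$.

- For the disc, $\alpha=3/2$. By (9) below, the set in (6) is a union of thin annuli of total area $\asymp uK^2$.
- For linear motion, $\mathcal V(\xi)=\sin(b\xi_1)/(b\xi_1)$ and $\alpha=1$. The set is a union of strips of total area $\asymp uK^2$.
- For the box, $\mathcal V$ is a product of two such factors and $\alpha=2$. The area is $\asymp uK^2\ln(e/u)$.

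In each case, the set $E$ of Theorem 4 is thick for the same $\alpha$, and remains so after a linear change of variables. Table I lists the consequences.

**TABLE I.** Exponent $\theta$ in the MSE $n^{-\theta+o(1)}$.

| Blur | Minimax, no margin | Attainable with a dark margin |
|---|---|---|
| Disc, radius as in Theorem 2(b) | $s/(s+3)$ | $s/(s+5/2)$ |
| Disc, almost every radius | $s/(s+7/2)$ | $s/(s+5/2)$ |
| Ellipse, almost every $A$ | $s/(s+7/2)$ | $s/(s+5/2)$ |
| Linear motion, almost every $A$ | $s/(s+3)$ | $s/(s+2)$ |
| Box, almost every $A$ | $s/(s+4)$ | $s/(s+3)$ |

## V. CONCLUSION

In the circular model, the pointwise risk for any PSF is governed by the single sum (3). For the out-of-focus blur, the zeros raise the degree of ill-posedness by at least one half, and by exactly one for almost every radius. A dark margin removes this loss.

Theorem 1 is sharp up to constants. Theorems 2 and 3 determine exponents but not the factors $n^{o(1)}$, and Theorem 4 is an upper bound. No numerical comparison is attempted here.

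## APPENDIX

We write $A\ll B$ for $A=O(B)$, and $\|u\|_n^2=n^{-1}\sum_{p\in X}|u(p)|^2$.

### A. Proof of Theorem 1 and Corollary 1

*Bias.* Let $g$ be the inverse Fourier transform of $\chi$. For $K\le n_1/2$, Poisson summation gives

$$E\hat y_K(x)=\frac1n\sum_{p\in\Delta\mathbb Z^2}K^2g(Kp)\,y(x-p).$$

The function $\chi(\cdot/K)$ equals one near $0$ and vanishes near the other points of $n_1\mathbb Z^2$. By Poisson summation again, these weights reproduce every polynomial.

Subtract $\pi$ from $y$. Since $g$ is a Schwartz function and $K\Delta\le1$, the bias is at most

$$LK^{-s}(K\Delta)^2\sum_{j\in\mathbb Z^2}|g(K\Delta j)|\,\|K\Delta j\|^s\le C_sLK^{-s}=:\beta_K.$$

For $K=n_1$ we may take $\beta_K=0$.

*Upper bound in (a).* If $\psi(\varepsilon)=1$, the zero estimate suffices. Otherwise we claim that

$$\min_{K\in\mathcal K}\big(\beta_K+\varepsilon\sqrt{S(K)}\big)\le C\psi(\varepsilon).\tag{7}$$

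Let $K^*$ be the first cutoff with $\varepsilon\sqrt{S(K)}\ge LK^{-s}$. If there is none, take $K=n_1$. If it exists, then $L(K^*)^{-s}\le\psi(\varepsilon)<1$, so $K^*>1$. Its predecessor $K\ge K^*/4$ satisfies $\varepsilon\sqrt{S(K)}<LK^{-s}\le4^s\psi(\varepsilon)$. This proves (7), and $\varepsilon=\sigma\Delta$ gives the upper bound.

*Part (b).* With probability at least $1-n^{-2}$, every available estimate differs from its mean by at most $\Gamma\sigma_K$. Work on this event and fix an available $K$.

If $K^+\le K$, then $D_{K^+}$ meets $D_K$. The error of $\hat y_{K^+}$ is then at most $\beta_K+5\Gamma\sigma_K$.

If $K^+>K$, the intervals from the predecessor of $K^+$ onward have empty intersection. Hence two of them, with indices $K'>K''\ge K$ and $K'\ge K^+$, are disjoint. This gives

$$2\Gamma(\sigma_{K'}+\sigma_{K''})\le2\beta_K+\Gamma(\sigma_{K'}+\sigma_{K''}).$$

So $\Gamma\sigma_{K^+}\le2\beta_K$, and the error is at most $3\beta_K$.

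Off the event, clipping bounds the error by $2$. Therefore

$$r(\hat y^+)\le\min_K(3\beta_K+5\Gamma\sigma_K)+2/n.\tag{8}$$

Only the monotonicity of $\beta_K$ and $\sigma_K$ was used. Now apply (7) with $\varepsilon=\sigma\Delta\sqrt{\ln n}$, or the trivial bound $2$ if $\psi^+=1$.

*Lower bounds.* Fix $K\in\mathcal K$ and put $c_\lambda=|V(\lambda)|^{-2}/S(K)$ for $\lambda\in\Lambda$, $\|\lambda\|\le K$. If $S(K)=\infty$, use equal weights summing to one on the zeros of $V$ in this range. Let

$$f(p)=a\sum_\lambda c_\lambda\cos\big(2\pi\langle\lambda,p-x\rangle\big).$$

Then $f(x)=a$, and each derivative of order $j$ is bounded by $a(2\pi K)^j$. By Taylor's formula, $f\in\mathcal C^s(x,L)$ whenever $a\le c\min(1,LK^{-s})$. Parseval's identity gives $\|v\circledast f\|_n^2=a^2/S(K)$.

The likelihood ratio of $f$ against $0$ therefore has second moment $\exp(a^2/\sigma_K^2)$. Let $r_f$ and $r_0$ be the root MSEs of an estimator at these two images. As in the constrained risk inequality of [16], the Cauchy–Schwarz inequality yields

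$$a\le|E_f\tilde y-a|+|E_f\tilde y|\le r_f+r_0\exp\big(a^2/(2\sigma_K^2)\big).$$

For (a), take $a=c\,\psi(\sigma\Delta)$, with $c\le1$, at the maximizing $K$. The exponential is then at most $\sqrt e$.

For (c), take $a=c\sqrt\zeta\,\psi^+$ at the cutoff that attains $\psi^+$. The last term is at most $n^{-\zeta/2}\psi^+$, which is at most $a/2$ for large $n$. ∎

*Corollary 1.* For $K\le n^{1/4}$, (5) implies $S(K)\gg\min\{\mathcal S(K),n\}$. It also implies $S(K)\le4\mathcal S(K)$ when $\mathcal S(K)=o(n)$, because then $\min_{\|\lambda\|\le K}|\mathcal V(\lambda)|/\Delta\to\infty$.

Choose $K\asymp n^{1/(2s+2\alpha_*+2)}$ in $\mathcal K$. By monotonicity, for large $n$ the value $\psi(\varepsilon)$ lies between the minimum and the maximum of $LK^{-s}$ and $\varepsilon\sqrt{S(K)}$. Theorem 1 gives the assertions. ∎

### B. Proof of Theorem 2

Let $j_k$ be the positive zeros of $J_1$. Put $u_k=4j_k/\pi$, $\varrho=8R$ and $\delta(t)=\min_k|t-u_k|$. The Bessel asymptotics, the simplicity of the zeros and McMahon's expansion [17] give

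$$|\mathcal V(\xi)|\asymp\|\xi\|^{-3/2}\,\delta(\varrho\|\xi\|)\qquad(\|\xi\|\ge1),\tag{9}$$

$$u_k^2=(4k+1)^2-c_1+O(k^{-2}),\qquad c_1=12/\pi^2.\tag{10}$$

We use the classical fact that a positive integer $N$ has $N^{o(1)}$ divisors and $N^{o(1)}$ representations as a sum of two squares. It suffices to consider dyadic $K$.

**Part (a).** Fix $\tau\in(0,1)$ and put $w=K^{-1+\tau}$. Take smooth functions $\omega,\phi\ge0$ of integral one, supported in $(1,2)$ and $(-1,1)$ respectively. Expanding in a Fourier series,

$$\mathcal N:=\sum_{\lambda\in\mathbb Z^2}\omega\Big(\frac{\|\lambda\|}K\Big)\sum_{k\in\mathbb Z}\phi\Big(\frac{2R\|\lambda\|-\frac14-k}{w}\Big)=w\sum_{\nu\in\mathbb Z}\hat\phi(w\nu)\,e(-\nu/4)\,E_\nu,$$

where $E_\nu=\sum_\lambda\omega(\|\lambda\|/K)\,e(2R\nu\|\lambda\|)$. We have $|E_\nu|\le E_0\asymp K^2$. By the decay of $\hat\phi$, the terms with $|\nu|>K$ contribute $O(1)$.

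For $1\le|\nu|\le K$, Poisson summation gives

$$E_\nu=2\pi\sum_{q\in\mathbb Z^2}\int\omega(t/K)\,e(2R\nu t)\,J_0(2\pi\|q\|t)\,t\,dt.$$

For $t\ge1$ one has $J_0(t)=\operatorname{Re}(e^{it}b(t))$ with $b^{(j)}(t)\ll_j t^{-1/2-j}$. Integration by parts shows that the term $q=0$ is $O(1)$. For every $N$, each other term is

$$\ll_N K^{3/2}\|q\|^{-1/2}\big(1+K\big|\|q\|-2R|\nu|\big|\big)^{-N}.$$

For any $\tau'\in(0,1)$, the terms with $\big|\|q\|-2R|\nu|\big|>K^{\tau'-1}$ total $O(1)$. In the remaining terms, $\|q\|\asymp|\nu|$ and $\|q\|^2$ takes $O(K^{\tau'})$ integer values. Hence $|E_\nu|\le K^{3/2+o(1)}|\nu|^{-1/2}$.

The terms $\nu\ne0$ therefore contribute at most $w^{1/2}K^{3/2+o(1)}=o(wK^2)$, and $\mathcal N\gg wK^2$. By (10), there are $\gg wK^2$ frequencies with $K\le\|\lambda\|\le2K$ and $\delta(\varrho\|\lambda\|)\ll w$. Now (9) gives

$$\mathcal S(2K)\gg wK^2\cdot K^3w^{-2}=K^{6-\tau}.$$

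**Part (b).** Write $\varrho^2=a/b$ with positive integers $a,b$. For $K\le\|\lambda\|\le2K$, let $u_k$ be nearest to $\varrho\|\lambda\|$, and put

$$\ell=a\|\lambda\|^2-b(4k+1)^2\in\mathbb Z.$$

Since $\pi^2$ is irrational, $bc_1$ is not an integer. For large $K$, (10) thus gives

$$\delta(\varrho\|\lambda\|)\asymp K^{-1}\big|\ell+bc_1+O(K^{-2})\big|\gg K^{-1}(1+|\ell|).$$

There are $O(K)$ values of $k$, and each pair $(k,\ell)$ corresponds to at most $K^{o(1)}$ frequencies. By (9), this annulus contributes at most

$$K^{6+o(1)}\sum_\ell(1+|\ell|)^{-2}$$

to $\mathcal S$. The finitely many remaining terms are finite by hypothesis. Together with (a), this gives $\alpha_*=2$.

To prove density, take a large $b$ for which $bc_1$ is at distance at least $1/4$ from $\mathbb Z$. There are infinitely many such $b$. A zero in $\mathbb Z^2$ requires $a\|\lambda\|^2=bu_k^2$ for some $k$.

By (10), $bu_k^2$ can be an integer only for $k\ll\sqrt b$. Each such integer is $O(b^2)$ and has $b^{o(1)}$ divisors. So at most $b^{1/2+o(1)}$ of the numerators $a<16b$ are excluded, which proves density.

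**Part (c), upper bound.** Let $I=[\varrho_0,2\varrho_0]$ with $\varrho_0>0$, and let $0<p<1$. The integral $\int_I\delta(\varrho\|\lambda\|)^{-p}d\varrho$ is bounded uniformly in $\lambda\ne0$.

By Markov's inequality and the Borel–Cantelli lemma, for each $\tau>0$, almost every $\varrho\in I$ satisfies

$$\sum_{0<\|\lambda\|\le K}\delta(\varrho\|\lambda\|)^{-p}\le K^{2+\tau}$$

for all large $K$. Since $\sum\delta^{-2}\le(\sum\delta^{-p})^{2/p}$, (9) gives $\mathcal S(K)\ll K^{3+(4+2\tau)/p}$. Letting $p\to1$ and $\tau\to0$ gives $\mathcal S(K)\le K^{7+o(1)}$.

**Part (c), lower bound.** We need two published estimates.

- For positive integers $a,q$ and an integer $\ell\ne0$, the equation $qx_1^2-ax_2^2=\ell$ has $O_\epsilon((aq|\ell|M)^\epsilon)$ solutions in integers $1\le x_1,x_2\le M$, for every $\epsilon>0$ [18, Lemma 3.5].
- For every $A>0$ there is $\gamma\in(0,1)$ such that, for integers $H\ge1$,

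$$\Big|\frac1H\sum_{H<d\le2H}d^{it}\Big|\ll_A\frac1{1+|t|}+H^{-\gamma}\qquad(|t|\le H^A).\tag{11}$$

The second follows from van der Corput's first and higher derivative tests [19, Ch. 8].

Fix $\tau\in(0,1)$ and put

$$T=K^{3-\tau},\qquad H=\lfloor K^{\tau/4}\rfloor,\qquad P=K/H,\qquad B=4P^2.$$

Choose independently and uniformly:

- an integer $d\in(H,2H]$;
- a point $\lambda\in\mathbb Z^2$ with $P<\|\lambda\|\le2P$;
- an index $k$ with $\varrho_0K/2\le u_k\le16\varrho_0K$.

Set $\Xi=\ln u_k-\ln\|\lambda\|$.

*Step 1: two independent copies of $\Xi$ satisfy*

$$\Pr\{|\Xi_1-\Xi_2|\le2/T\}\le K^{o(1)}/T.\tag{12}$$

There are $\asymp(BK)^2$ pairs of outcomes. Write $N_i=\|\lambda_i\|^2\le B$ and $\vartheta=u_{k_1}^2/u_{k_2}^2$. The event in (12) implies $|N_1/N_2-\vartheta|\ll1/T$. Each $N_i$ has at most $K^{o(1)}$ representations. So it suffices to show that the number of such quadruples $(N_1,N_2,k_1,k_2)$ is $O(B^2K^2/T)$. Note that $B^2K^2/T\asymp K^3$.

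Fix $(k_1,k_2)$. The admissible points $(N_1,N_2)$ and the origin lie in a parallelogram of area $O(B^2/T)$. If these points are not all proportional, Pick's theorem applied to their convex hull with the origin bounds their number by $O(B^2/T)$.

Otherwise they are multiples of one coprime pair $(a,q)$, with $a\le4q$ and $|a/q-\vartheta|\ll1/T$. Their number is then at most $B/q$, which is at most $B^2/T$ unless $q\le Q:=T/B$.

It remains to sum $B/q$ over all $(a,q,k_1,k_2)$ of this kind with $q\le Q$. For these,

$$|qu_{k_1}^2-au_{k_2}^2|\ll QK^2/T\ll H^2.$$

By (10), the integer

$$\ell=q(4k_1+1)^2-a(4k_2+1)^2$$

lies within $O(H^2)$ of $c_1(q-a)$. For a given $(a,q)$, it thus takes $O(H^2)$ values.

Each nonzero $\ell$ arises from at most $K^{o(1)}$ pairs $(k_1,k_2)$, by the first cited estimate. These terms total at most

$$\sum_{q\le Q}4q\cdot\frac Bq\,H^2K^{o(1)}\le TH^2K^{o(1)}\le K^{3-\tau/2+o(1)}.$$

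If $\ell=0$, coprimality forces $a=a_0^2$, $q=q_0^2$ and $q_0\mid4k_2+1$. There are then $O(K/q_0)$ pairs $(k_1,k_2)$. These terms total

$$\ll\sum_{q_0\ge1}q_0\cdot\frac B{q_0^2}\cdot\frac K{q_0}\ll BK\ll K^3.$$

This proves (12).

*Step 2: a mean square estimate.* Let $U,U'$ be uniform on $[-1,1]$ and independent of each other and of the choices above. Let $f,f_1,f_2$ be the densities of

$$\Xi+\frac UT,\qquad \Xi+\frac UT-\ln d,\qquad \Xi+\frac UT-\ln d+\frac{U'}H.$$

By (12), $\|f\|_2^2\le K^{o(1)}$. The characteristic function $\hat f_1-\hat f_2$ is $\hat f(t)$ multiplied by

$$E[d^{-it}]\Big(1-\frac{\sin(t/H)}{t/H}\Big).$$

The second factor is at most $\min(2,|t|/H)$ in modulus. By (11), the product is therefore $O(H^{-\gamma})$ for $|t|\le K^{10}$, with $\gamma=\gamma(\tau)>0$. For larger $|t|$, use $|\hat f(t)|\le T/|t|$. Plancherel's theorem gives

$$\|f_1-f_2\|_2^2\ll H^{-2\gamma}K^{o(1)}+K^{-4}.\tag{13}$$

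*Step 3: conclusion.* Let $\varrho\in I$. For all $d$ and $\lambda$, we have $\varrho d\|\lambda\|\in[\varrho_0K,8\varrho_0K]$. By (10), a proportion $\gg1/H$ of the indices $k$ therefore satisfies

$$|\Xi-\ln d-\ln\varrho|\le\frac1{2H}.$$

Since $1/T\le1/(2H)$ for large $K$, it follows that $f_2(\ln\varrho)\gg1$, uniformly on $I$.

By (13), the set of $\varrho\in I$ with $f_1(\ln\varrho)=0$ has measure at most a fixed negative power of $K$. These measures are summable over dyadic $K$. Hence, for almost every $\varrho$ and all large $K$, some outcome satisfies $|\Xi-\ln d-\ln\varrho|\le1/T$.

The integer frequency $d\lambda$ of this outcome has norm in $(K,4K]$, and

$$\delta(\varrho\|d\lambda\|)\ll K/T=K^{-2+\tau}.$$

By (9), $\mathcal S(4K)\gg K^{7-2\tau}$. Let $\tau\to0$ along a sequence, and cover the radii by countably many intervals $I$. This proves (c). The statements on the MSE follow from Corollary 1. ∎

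### C. Proof of Theorem 3

Take a random unimodular planar lattice with the invariant probability distribution, and a measurable set $\Omega$ with $0\notin\Omega$. The expected number of lattice points in $\Omega$ is $\operatorname{meas}\Omega$, by Siegel's theorem [20]. The probability that $\Omega$ contains no lattice point is at most $C/\operatorname{meas}\Omega$ [21, Theorem 2.2].

For fixed $A$ we have $\|A\lambda\|\asymp\|\lambda\|$. It therefore suffices to estimate

$$\Sigma(K)=\sum_{\xi\in A\mathbb Z^2,\ \|\xi\|\le K}|\mathcal V(\xi)|^{-2}$$

for dyadic $K$. Let $\Omega(K,u)$ be the set in (6). It excludes the origin for $K>1$, since $\mathcal V(0)=1$. Fix $\tau\in(0,1)$.

By Siegel's theorem, Markov's inequality and Borel–Cantelli, almost surely the following holds for all large $K$. For every dyadic $u\in[K^{-3/\kappa},1]$, the set $\Omega(K,u)$ contains at most $u^\kappa K^{2+\tau}$ lattice points. In particular, it contains none when $u^\kappa<K^{-2-\tau}$. Summing over dyadic levels, and using $\kappa\le2$, we get

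$$\Sigma(K)\ll K^{2\alpha+2}+K^{2\alpha}\sum_{K^{-2-\tau}\le u^\kappa\le1}u^{\kappa-2}K^{2+\tau}\ll K^{2\alpha+(4+2\tau)/\kappa}\ln K.$$

For the converse, take $u^\kappa=K^{-2+\tau}$. Then $\operatorname{meas}\Omega(K,u)=K^{\tau+o(1)}$. By [21] and Borel–Cantelli, this set almost surely contains a lattice point for all large $K$. Thus $\Sigma(K)\ge K^{2\alpha+(4-2\tau)/\kappa}$.

Letting $\tau\to0$ gives $2\alpha_*+2=2\alpha+4/\kappa$. ∎

### D. Proof of Theorem 4

We use the Logvinenko–Sereda theorem [22]. If $E$ is thick, then all $\Psi\in L^2(\mathbb R^2)$ with Fourier transform supported in a fixed square satisfy $\|\Psi\|_2\le C\|\Psi\|_{L^2(E)}$.

Let $f$ be a real array supported on the pixels of $[-a,a]^2$, and let $F(\xi)$ be its transform, normalized like $Z$. Fix a Schwartz function $\Phi$ with $\Phi(0)=1$ and compactly supported Fourier transform.

Apply the theorem to $\Psi=F\,\Phi(\cdot-\lambda)$. The values of such a band-limited function are bounded by a constant times its $L^2$ norm. Hence

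$$|F(\lambda)|^2\ll\int_E|F(\xi)|^2|\Phi(\xi-\lambda)|^2d\xi.\tag{14}$$

Put $K_n=n^{1/(2\alpha+2)}\le n^{1/4}$, and let $K\le K_n/2$. For every $N$,

$$\sum_{\|\lambda\|\le K}|\Phi(\xi-\lambda)|^2\ll_N\big(1+(\|\xi\|-K)_+\big)^{-N}.$$

For $\xi\in E$ with $\|\xi\|\le K_n$, this sum is

$$\ll K^{2\alpha}(1+\|\xi\|)^{-2\alpha}\ll K^{2\alpha}|V(\xi)|^2.$$

The last step uses (5) and $K_n^{-\alpha}/\Delta\to\infty$. For $\|\xi\|>K_n$, use the rapid decay of the sum together with $|F|\le\|f\|_\infty$.

The margin condition makes the circular and linear convolutions of $v$ and $f$ coincide. Therefore

$$\int_{[-n_1/2,\,n_1/2]^2}|VF|^2\,d\xi=\|v\circledast f\|_n^2.$$

Sum (14) over $\|\lambda\|\le K$ and apply Cauchy–Schwarz, with $N$ large. This gives

$$\Big|\sum_\lambda G_K(\lambda)F(\lambda)e(\langle\lambda,x\rangle)\Big|\le CK^{\alpha+1}\|v\circledast f\|_n+Cn^{-1}\|f\|_\infty.$$

By the Hahn–Banach theorem, the linear functional on the left splits into two functionals, each bounded by one of the terms on the right. So there is an array $W$ with $\|W\|_n\le CK^{\alpha+1}$ such that, for all these $f$, the functional differs from

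$$\frac1n\sum_{p\in X}W(p)\,(v\circledast f)(p)$$

by at most $Cn^{-1}\|f\|_\infty$.

The estimate $n^{-1}\sum_pW(p)z(p)$ has variance at most $C\sigma^2\Delta^2K^{2\alpha+2}$. By the bias calculation in Appendix A, its bias is at most $\beta_K+C/n$.

The choice $K\asymp n^{1/(2s+2\alpha+2)}$ is admissible for large $n$ and gives (2). Inequality (8), with $\sigma_K=C\sigma\Delta K^{\alpha+1}$ and $\beta_K$ replaced by $\beta_K+C/n$, gives the adaptive rate. ∎
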